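# The Wasserstein effective sample size of importance sampling in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\widehat\mu_n$ be the self-normalized importance sampling measure for a target $\mathbb Q$, built from $n$ samples of a proposal $\mathbb P$. Both laws are equivalent to a Gaussian measure with polynomially decaying spectrum on a Hilbert space. Under moment assumptions, we prove that for every $p\geqslant1$ the $n$ weighted samples are worth, in Wasserstein distance, exactly
$$n\,e^{-\mathrm d_{\mathrm{KL}}(\mathbb Q\mid\mathbb P)}\,(1+o(1))$$
independent samples from $\mathbb Q$.

For Brownian paths in $L^2([0,1],\mathbb R^d)$, reweighted by the Girsanov theorem toward a diffusion $X$ with drift $h$, we obtain almost surely
$$\frac{16\pi d^2}{\Gamma(1/4)^4\,\mathscr W_p^2(\widehat\mu_n,\mathbb Q)}=\log n-\frac12\log\log n+\mathrm{const}-\frac12\,\mathbb E\int_0^1\big(|h|^2+\operatorname{div}h\big)(t,X_t)\,dt+o(1).$$
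The drift is thus absent from the first two orders, and enters the third through its Onsager–Machlup action.

## 1. Introduction and statement of the results

### 1.1. The value of a weighted sample

Let $\mathbb Q$ and $\mathbb P$ be equivalent probability measures and put $w=d\mathbb Q/d\mathbb P$. From independent samples $Y_1,\dots,Y_n$ of $\mathbb P$, importance sampling produces the following approximation of $\mathbb Q$:
$$\widehat\mu_n=\sum_{i=1}^n\widehat w_i\,\delta_{Y_i},\qquad \widehat w_i=\frac{w(Y_i)}{w(Y_1)+\dots+w(Y_n)}.$$
How many true samples from $\mathbb Q$ would give the same accuracy?

Chatterjee and Diaconis [4] showed that the estimation of a fixed observable starts to work when $n$ is roughly $\exp \mathrm d_{\mathrm{KL}}(\mathbb Q\mid\mathbb P)$. This locates a threshold on the logarithmic scale, when the divergence is large. Coste and Goldman [6] studied the whole measure, for fixed $\mathbb P,\mathbb Q$ and $n\to\infty$. On a cube of dimension $d\geqslant3$, with proposal density $f$ and target density $g$, they found that the Wasserstein cost is governed by $n^{-p/d}\int gf^{-p/d}$.

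Coste [5] then considered Girsanov reweighting on path space. His upper and lower bounds are of order $(\log n)^{-1/2}$, differ by a factor $4$, and do not involve the drift. He asked whether the cost depends on the target as it does in [6], and what happens with non-Brownian proposals.

**Contribution.** We identify the infinite-dimensional counterpart of $\int gf^{-p/d}$ for Hilbert norms. It is a renormalized cross-entropy. Its relative contribution is only of order $1/\log n$ in the Girsanov case, so even an exact leading constant would not detect it. We therefore solve the random transport problem with relative error $o(1/\log n)$. As a consequence, the Chatterjee–Diaconis factor becomes an exact conversion rate between weighted and true samples, however small the divergence.

### 1.2. Notations

The exponent $p\geqslant1$ is fixed. We write $\mathscr W_p$ for the Wasserstein distance on a separable Hilbert space $(\mathsf H,\Vert\cdot\Vert)$, and $\Vert\cdot\Vert_r$ for $L^r$ norms. The constants $c,C>0$ may depend on $p$ and on the measures, but not on $n$ or on the parameter $\beta$ below. We write $a\asymp b$ for $cb\leqslant a\leqslant Cb$. A measure on $\mathsf H^2$ is *symmetric* if it is invariant under $(x,y)\mapsto(y,x)$. Euler's constant is denoted by $\gamma$.

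### 1.3. Gaussian reference measures

Let $\mu$ be a centered Gaussian measure on $\mathsf H$, whose covariance has an orthonormal eigenbasis $(e_j)$ and eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\dots>0$. We write $x=\sum_j\sqrt{\lambda_j}\,x_je_j$, so that the $x_j$ are independent standard Gaussians under $\mu$. We make two assumptions.

**(A)** For some $1<a\leqslant a'$ and all $i\leqslant j$, we have $c(j/i)^a\leqslant\lambda_i/\lambda_j\leqslant C(j/i)^{a'}$.

**(B)** $\mathbb P=f\mu$ and $\mathbb Q=g\mu$ with $f,g>0$. For all $r<\infty$, we have $f\in L^r(\mu)$ and $w=g/f\in L^r(\mathbb P)$.

Assumption (A) covers Brownian motion, fractional Brownian motion and the Brownian sheet in $L^2$. Assumption (B) covers bounded drifts, as well as posteriors with a bounded positive likelihood sampled from a Gaussian prior. It implies that $g\in L^r(\mu)$ for all $r<\infty$ and that $\log f\in L^1(\mathbb Q)$.

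For $\beta>0$, define $\rho_j\in(0,1)$ and two numbers $I,q$ by
$$\frac{\rho_j}{1-\rho_j^2}=2\beta\lambda_j,\qquad I=-\frac12\sum_j\log(1-\rho_j^2),\qquad q=\sum_j\frac{\rho_j}{1+\rho_j}.\tag{1.1}$$
In the next two statements, $\beta=\beta_n$ is the solution of $I=\log n-\frac12\log\log n$. Then $q=q_n\asymp\log n$.

**Theorem 1.1.** *Assume (A). There is a bounded sequence $(k_n)$, depending only on $\mu$ and $p$, with the following property. For all $\mathbb P,\mathbb Q$ satisfying (B) and all $\tau>0$, almost surely*
$$\beta_n\mathscr W_p^2(\widehat\mu_{\lfloor\tau n\rfloor},\mathbb Q)=\int\Big(\sum_j\frac{\rho_j}{1+\rho_j}x_j^2-\log f(x)\Big)\,\mathbb Q(dx)-\log\tau+k_n+o(1).\tag{1.2}$$
*The same holds with $(\mathbb E\mathscr W_p^p)^{2/p}$ in place of $\mathscr W_p^2$.*

Each $\rho_j$ tends to $1$. The integrand is therefore a regularization of $\frac12\sum x_j^2-\log f$, which is minus the logarithm of the formal Lebesgue density of $\mathbb P$.

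Let $\mathbb Q_m$ be the empirical measure of $m$ independent samples from $\mathbb Q$. Comparing (1.2) with its special case $f=g$ gives the effective sample size.

**Corollary 1.2.** *Under (A) and (B), for every $\tau>0$, almost surely*
$$\frac{\mathscr W_p(\widehat\mu_n,\mathbb Q)}{\mathscr W_p(\mathbb Q_{\lfloor\tau n\rfloor},\mathbb Q)}=1+\frac{\mathrm d_{\mathrm{KL}}(\mathbb Q\mid\mathbb P)+\log\tau+o(1)}{2q_n}.$$
*In particular, $\widehat\mu_n$ is eventually closer to $\mathbb Q$ than $\mathbb Q_{\lfloor\tau n\rfloor}$ if $\tau<e^{-\mathrm d_{\mathrm{KL}}(\mathbb Q\mid\mathbb P)}$, and eventually farther if $\tau>e^{-\mathrm d_{\mathrm{KL}}(\mathbb Q\mid\mathbb P)}$.*

### 1.4. Girsanov reweighting

Let $\mathsf H=L^2([0,1],\mathbb R^d)$ and let $\mu$ be the Wiener measure. Let $h,h_0:[0,1]\times\mathbb R^d\to\mathbb R^d$ be bounded, measurable, and Lipschitz in space uniformly in time. The target $\mathbb Q$ is the law of
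$$dX_t=h(t,X_t)\,dt+dW_t,\qquad X_0=0,$$
and the proposal $\mathbb P$ is defined in the same way with $h_0$. Brownian proposals correspond to $h_0=0$. Set
$$c_d=\frac{16\pi d^2}{\Gamma(1/4)^4}\simeq0.2909\,d^2,\qquad \mathcal A=\frac12\,\mathbb E\int_0^1\big(|h-h_0|^2+\operatorname{div}h\big)(t,X_t)\,dt.$$

**Theorem 1.3.** *There is a real number $k_\infty$, depending only on $p$, such that for all $d,h,h_0$, almost surely*
$$\frac{c_d}{\mathscr W_p^2(\widehat\mu_n,\mathbb Q)}=\log n-\frac12\log\log n+\frac d2\log2-k_\infty-\mathcal A+o(1).$$
*The same holds with $(\mathbb E\mathscr W_p^p)^{2/p}$ in place of $\mathscr W_p^2$.*

## 2. Discussion

### 2.1. Consequences

In finite dimension, the best proposal is the tempered density $f\propto g^{d/(d+p)}$ [6]. By Corollary 1.2, in our setting the only optimal proposal is the target itself. Moreover, the effective sample size can be read from the weights: by the law of large numbers, $ne^{-\mathrm d_{\mathrm{KL}}}$ is equivalent to the perplexity $\exp(-\sum\widehat w_i\log\widehat w_i)$, a diagnostic used in [3].

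When $h_0=0$, the number $\mathcal A$ is the mean Onsager–Machlup Lagrangian at zero velocity [13]. It can be negative, for instance when $d=1$ and $h=-\varepsilon\tanh x$ with $\varepsilon>0$ small. Reweighted Brownian paths then approximate $\mathbb Q$ better than the unweighted paths approximate the Wiener measure.

The numerics of [5] ask whether the distance to the nearest sample has the same leading constant as $\mathscr W_p$. In $L^2$, Dereich's asymptotics for random codebooks [9], evaluated on the Brownian spectrum, give the constant $9d^2/32<c_d$ for the squared distance. In this norm the answer is therefore negative.

### 2.2. Limitations

The bounds of [5] concern the uniform norm. Our proof needs a Hilbert norm, because it uses the invariance of the cost under sign changes of the coordinates. We expect the effective sample size to be the same in the uniform norm, but we do not prove this. We also give no rate for the $o(1)$ terms, and $k_\infty$ is described only by a variational formula.

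### 2.3. Related work

Boissard and Le Gouic [1], Lei [16], and He and Yuan [12] determine the order of magnitude of empirical Wasserstein distances in function spaces. Leading constants for the nearest-sample problem are in [9, 10]. Talagrand [20] studied the matching constant as the dimension grows. None of these works expands the Wasserstein distance beyond its leading order.

Several of our tools have antecedents. The ratio $q/\beta$ is a distortion-rate function with prescribed output law, in the sense of [18], and (1.1) describes the Gaussian entropic transport plan [14]. Logarithmic corrections produced by local limit estimates are familiar in lossy compression [15, 22]. Realizing a coupling by rejection sampling from a shared list comes from channel simulation [11], and the control of the resulting masses is akin to soft covering [8]. Our main additional ingredients are the potential of Lemma 3.3 and the repair of marginals in Lemma 3.5. Together, they make the upper and lower bounds agree at constant order.

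## 3. Couplings on a thin shell

### 3.1. The Gaussian coupling

Let $\beta$ be large and put
$$\kappa_j=2\beta\lambda_j,\qquad N=\#\{j:\kappa_j\geqslant1\},\qquad J=\{N+1,\dots,2N\}.$$
Since $\rho_j\leqslant\min(1,\kappa_j)$ and $(1-\rho_j^2)^{-1}=1+\kappa_j\rho_j$, assumption (A) gives
$$c\leqslant\kappa_j<1\ \text{ on }J,\qquad \sum_j\rho_j\asymp q\asymp I\asymp N,\qquad\beta\leqslant N^C.\tag{3.1}$$

Let $\mathbb M$ be the coupling of $\mu$ with itself under which the pairs $(x_j,y_j)$ are independent Gaussian vectors with correlations $\rho_j$. Define
$$\varphi(x)=\sum_j\frac{\rho_j(x_j^2-1)}{2(1+\rho_j)},\qquad u(x,y)=\sum_j\kappa_j\Big(\frac{\rho_j}2(x_j^2+y_j^2)-x_jy_j\Big).$$
A direct computation shows that $q+\varphi(x)+\varphi(y)\geqslant0$ and
$$\beta\Vert x-y\Vert^2=q+\varphi(x)+\varphi(y)+u(x,y),\qquad \mathbb M=e^{I-u}\,\mu\otimes\mu.\tag{3.2}$$

The integrals of the $\varphi$ terms are fixed by the marginals, so the problem is essentially to make $u$ small. With $n\asymp\sqrt Ne^I$ samples, the smallest available value of $u(x,Y_i)$ will be of order $1$. Under $\mathbb M$, however, $u$ has order $\sqrt N$. We must therefore build couplings that live on the thin shell $\{u=O(1)\}$ and still have the right marginals.

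One can realize $\mathbb M$ by drawing $z\sim\mu$, and then $x,y$ independently given $z$, with coordinates of law $\mathscr N(\sqrt{\rho_j}z_j,1-\rho_j)$. By Jensen's inequality,
$$\mathbb M(A\times A)\geqslant\mu(A)^2.\tag{3.3}$$

A superscript $\circ$ will mean that the terms $j\leqslant\sqrt N$ are removed from a sum. Under $\mathbb M$, the $j$th term of $u$ has the law of $\rho_j(\xi^2-\xi'^2)/2$, with $\xi,\xi'$ independent standard Gaussians. Hence $\mathbb E_{\mathbb M}(u-u^\circ)^2\leqslant\sqrt N$, and
$$\mathbb E_{\mathbb M}\exp\big(|\Xi|/(C\sqrt N)\big)\leqslant2\qquad\text{for }\Xi\in\{u,\,u^\circ,\,\varphi(x),\,\varphi^\circ(x)\}.\tag{3.4}$$
We call a family of functions indexed by $\beta$ *tame* if it is bounded in $L^r(\mu)$ for every $r<\infty$. For example, $N^{-1/2}\varphi$ and $N^{-1/4}(\varphi-\varphi^\circ)$ are tame.

**Lemma 3.1.** *For all $t\in\mathbb R$ and $v\in\mathbb R^J$,*
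$$\mathbb E_{\mathbb M}\Big[e^{\sum_{j\in J}v_j(y_j-\rho_jx_j)}\,\mathbf 1_{t\leqslant u\leqslant t+1}\ \Big|\ x,y_{J^c}\Big]\leqslant\frac{Ce^{|v|^2/2}}{\sqrt N}.$$

*Proof.* Write $y_j=\rho_jx_j+\sqrt{1-\rho_j^2}\,\xi_j$. Conditionally, $u$ is a constant plus $\frac12\sum_J\rho_j^2(\xi_j-a_j)^2$, for some numbers $a_j$. The exponential weight has mean at most $e^{|v|^2/2}$, and tilting by it only changes the $a_j$. Whatever the $a_j$, the characteristic function at $\eta$ has modulus at most $\prod_J(1+\eta^2\rho_j^4)^{-1/4}$. Its integral is $O(N^{-1/2})$, which bounds the density of $u$. ∎

### 3.2. A local limit theorem

Let $\mathcal G$ be the $\sigma$-field generated by $x$, $y_{J^c}$ and $(|y_j|)_{j\in J}$. For $j\in J$, put $b_j=\kappa_j|x_jy_j|$ and $\epsilon_j=\operatorname{sign}(x_jy_j)$. Under $\mathbb M$ and given $\mathcal G$, the signs $\epsilon_j$ are independent with means $\tanh b_j$. Moreover,
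$$u=\bar u-\sum_{j\in J}b_j(\epsilon_j-\tanh b_j),\qquad\bar u=\mathbb E_{\mathbb M}[u\mid\mathcal G].$$
The conditional law of $u$ is a symmetric function of $(x,y)$, and it does not depend on the signs of the coordinates in $J$. By Jensen's inequality, (3.4) also holds for $\bar u$ and for $\bar u^\circ=\mathbb E_{\mathbb M}[u^\circ\mid\mathcal G]$. Set
$$\sigma^2=\mathbb E_{\mathbb M}\sum_{j\in J}\frac{b_j^2}{\cosh^2b_j}\asymp N.$$

**Lemma 3.2.** *There is an event $\mathcal R$, determined by $(b_j)$, with $\mathbb M(\mathcal R^c)\leqslant Ce^{-c\sqrt N}$, on which the following hold uniformly as $\beta\to\infty$.*

(i) *For fixed $K$, and uniformly over intervals $A\subset[-K,K]$,*
$$\sqrt{2\pi}\,\sigma\,\mathbb M(u\in A\mid\mathcal G)=|A|\,e^{-\bar u^2/(2\sigma^2)}+o(1).$$

(ii) *If $|t-\bar u|\leqslant cN$, then $\sigma\,\mathbb M(t\leqslant u\leqslant t+1\mid\mathcal G)\geqslant c\,e^{-C(t-\bar u)^2/\sigma^2}$.*

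The proof is in Appendix A. From here to the end of Section 4.3, $n$ and $\beta$ tend to infinity along a sequence such that
$$\theta_n:=\frac n{\sqrt{2\pi}\,\sigma e^I}\longrightarrow\theta\in(0,\infty).\tag{3.5}$$
Then $n\,\mu\otimes\mu=\theta_n\sqrt{2\pi}\,\sigma e^u\,\mathbb M$. Summing Lemma 3.1 over unit intervals gives, for every nonnegative function $F$ of $(x,y_{J^c})$ and every $t\in\mathbb R$,
$$n\iint F\,\mathbf 1_{u\leqslant t}\,d\mu\,d\mu\leqslant Ce^t\int F\,d\mathbb M.\tag{3.6}$$

### 3.3. A potential that restores the marginals

By Lemma 3.2, conditioning on the shell multiplies $\mathbb M$ by approximately $e^{-V}$ on $\mathcal G$, where $V$ is defined below. This changes the marginals. A second function $U$ accounts for the exponent $p$. We set
$$V=\frac{(\bar u^\circ)^2}{2\sigma^2},\qquad U=\frac{p-2}{4q}\big(\varphi^\circ(x)+\varphi^\circ(y)\big)^2,\qquad G=\frac{|p-2|}{2q}(\varphi^\circ)^2.$$
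Note that $|U|\leqslant G(x)+G(y)$ and that $G$ is tame.

We use the existence theorem for Schrödinger potentials ([7], [17, Theorem 2.1]). Suppose that a probability $R$ is equivalent to $\nu\otimes\nu$ and that $\mathrm d_{\mathrm{KL}}(\nu\otimes\nu\mid R)<\infty$. Then a unique self-coupling of $\nu$ minimizes $\mathrm d_{\mathrm{KL}}(\cdot\mid R)$, and it has the form $e^{\chi_1(x)+\chi_2(y)}R$. If $R$ is symmetric, uniqueness allows us to take $\chi_1=\chi_2$.

**Lemma 3.3.** *There is a tame family $\chi$, depending neither on the coordinates $j\leqslant\sqrt N$ nor on the signs of the coordinates in $J$, with the following property. If $\ell^*=\chi(x)+\chi(y)-U$, then both marginals of $\mathbb M^*=e^{\ell^*-V}\mathbb M$ are equal to $\mu$.*

*Proof.* Let $x^\flat$ be obtained from $x$ by forgetting those coordinates and signs. Apply the theorem to the law of $(x^\flat,y^\flat)$ under the probability proportional to $e^{-U-V-G(x)-G(y)}\mathbb M$, and absorb $G$ and the normalization into the potential. Under $\mathbb M$, the law of $y^\flat$ given $x$ depends only on $x^\flat$. Hence the marginals of $\mathbb M^*$ are $\mu$.

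It remains to bound the tails. By (3.4), $\mathbb M(U+V>t)\leqslant Ce^{-c\sqrt t}$. With $A=\{\chi>t\}$, inequality (3.3) gives
$$1\geqslant\mathbb M^*(A\times A)\geqslant e^t\big(\mu(A)^2-Ce^{-c\sqrt t}\big).$$
Thus $\mu(\chi>t)\leqslant Ce^{-c\sqrt t}$. Using the marginals of $\mathbb M^*$, we also get
$$\mu(\chi<-3t)\leqslant\mathbb M^*(\chi(y)>t)+\mathbb M^*\big(G(x)+G(y)>t\big)+e^{-t}\leqslant Ce^{-c\sqrt t}.\qquad∎$$

The density $g$ is an $L^2(\mu)$ limit of functions of finitely many coordinates. The families $\chi$ and $N^{-1/2}\varphi^\circ$ are tame and ignore the first $\sqrt N$ coordinates. Consequently,
$$\int\chi\,d\mathbb Q=\int\chi\,d\mu+o(1),\qquad\int\varphi\,d\mathbb Q=o(\sqrt N).\tag{3.7}$$

### 3.4. Scores

Let $\ell$ be $\ell^*$ truncated to $[-L,L]$. We call $s=u-\ell$ the *score* of the pair $(x,y)$. It is a symmetric function, and $\ell$ is $\mathcal G$-measurable.

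**Lemma 3.4.** *One can choose $L=L_n\to\infty$, with $L\leqslant N^{1/5}$, so that for every $t\in\mathbb R$:*

(i) *$n\,\mu\{y:s(x,y)\leqslant t\}\to\theta e^t$ in $L^1(\mu)$;*

(ii) *$n\iint\mathbf 1_{s\leqslant t}\,\big(|f(x)-f(y)|+|g(x)-g(y)|\big)\,d\mu\,d\mu\to0$;*

(iii) *$\Lambda_x(t):=n\,\mathbb P\{y:s(x,y)\leqslant t\}\to\theta f(x)e^t$ in $\mu$-probability.*

*Proof.* First keep $L$ fixed. Condition on $\mathcal G$ and apply Lemma 3.2(i). The event $\mathcal R^c$ contributes $O(\sigma e^{-c\sqrt N})$, and $(\bar u-\bar u^\circ)/\sigma\to0$ in probability. Hence, in $L^1(\mu)$,
$$n\,\mu\{y:-K\leqslant s\leqslant t\}=\theta\,(e^t-e^{-K})\,\mathbb E_{\mathbb M}[e^{\ell-V}\mid x]+o(1).$$
By (3.6), the scores below $-K$ contribute at most $Ce^{L-K}$, so we may let $K\to\infty$. Lemma 3.3 gives
$$\big\Vert\mathbb E_{\mathbb M}[e^{\ell-V}\mid x]-1\big\Vert_1\leqslant e^{-L}+\mathbb M^*(\ell^*>L),$$
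which tends to zero as $L\to\infty$, uniformly in $\beta$.

For (ii), still with $L$ fixed, (3.6) shows that both marginals of $n\mathbf 1_{u\leqslant t+L}\,\mu\otimes\mu$ are at most $Ce^{t+L}\mu$. By density in $L^1(\mu)$, we may replace $f$ or $g$ by a bounded Lipschitz function $F$ of finitely many coordinates. For large $\beta$ these coordinates lie outside $J$. Then (3.6) bounds the integral by $Ce^{t+L}\int|F(x)-F(y)|\,d\mathbb M$, which tends to zero because each $\rho_j\to1$.

A diagonal argument gives (i) and (ii) for rational $t$, and monotonicity extends them to all $t$. Together they imply (iii). ∎

### 3.5. Repairing the marginals

The scores will produce a plan that leaves a small proportion of the mass unassigned. Moving this mass at the typical distance would cost of order $N$ per unit, on the scale of (3.2), which is too much. The next lemma moves it within the shell.

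**Lemma 3.5.** *Let $\beta$ be large, let $1\leqslant m\leqslant N^{1/5}$, and let $\nu\leqslant e^m\mu$ be a probability measure. There is a symmetric measure $\Pi$ of mass at least $9/10$, with marginals at most $\nu$, such that*
$$\Pi\leqslant\sigma e^{I-3m}\,\nu\otimes\nu,\qquad|u|\leqslant Cm^2\quad\Pi\text{-a.e.}$$

*Proof.* **Step 1: the coordinates outside $J$.** Let $\zeta=\mathbb E_\mu[d\nu/d\mu\mid x_{J^c}]\leqslant e^m$ and $\bar\nu=\zeta\mu$. In the realization of $\mathbb M$ through $z$, put $\widehat\zeta(z)=\mathbb E[\zeta(x)\mid z]$ and
$$F(x,y)=\zeta(x)\zeta(y)\,\mathbb E\Big[\frac{\mathbf 1_{\widehat\zeta(z)\geqslant1/100}}{\widehat\zeta(z)}\ \Big|\ x,y\Big]\leqslant100\,\zeta(x)\zeta(y).$$
This function is symmetric and involves only coordinates outside $J$. Since $x$ and $y$ are independent given $z$, the measure $F\mathbb M$ has marginals at most $\bar\nu$. Its mass is $\mathbb E[\widehat\zeta\,\mathbf 1_{\widehat\zeta\geqslant1/100}]\geqslant0.99$.

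**Step 2: the signs.** Let $B=\mathcal R\cap\{|\bar u|\leqslant C_1m\sigma\}$. By (3.4), we can fix $C_1$ so that $\int_{B^c}F\,d\mathbb M\leqslant0.01$. For $0\leqslant t\leqslant\sigma$, put $E=\{t\leqslant u\leqslant t+1\}$. Lemma 3.2(ii) gives $\mathbb M(E\mid\mathcal G)\geqslant e^{-C_2m^2}/\sigma$ on $B$, with $C_2$ independent of $t$. We take $t=(C_2+8)m^2$, which is at most $\sigma$ for large $\beta$, and set
$$\Pi'=\frac{F\,\mathbf 1_B\mathbf 1_E}{\mathbb M(E\mid\mathcal G)}\,\mathbb M.$$
This measure is symmetric and agrees with $F\mathbf 1_B\mathbb M$ on $\mathcal G$. So its marginals are at most $\bar\nu$ and its mass is at least $0.98$. By (3.2),
$$\Pi'\leqslant100\,\sigma e^{C_2m^2}\zeta(x)\zeta(y)\mathbf 1_E\,\mathbb M\leqslant\sigma e^{I-3m}\,\bar\nu\otimes\bar\nu.\tag{3.8}$$

**Step 3: from $\bar\nu$ to $\nu$.** Talagrand's inequality [21] states that the squared Euclidean $\mathscr W_2$ distance to the standard Gaussian is at most twice the relative entropy. Apply it in $\mathbb R^J$, conditionally on $x_{J^c}$. We get a Markov kernel that sends $\bar\nu$ to $\nu$ by adding a vector $a$ to $x_J$, with
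$$\mathbb E|a|^2\leqslant2\,\mathrm d_{\mathrm{KL}}(\nu\mid\bar\nu)\leqslant2\,\mathrm d_{\mathrm{KL}}(\nu\mid\mu)\leqslant2m.$$
Apply this kernel independently to $x$ and $y$ under $\Pi'$, with displacements $a$ and $a'$. The resulting measure is symmetric, has marginals at most $\nu$, and is at most $\sigma e^{I-3m}\nu\otimes\nu$.

The value of $u$ changes by at most $|T|+|T'|+|a|^2+|a'|^2$, where
$$T=\sum_J\kappa_ja_j(y_j-\rho_jx_j),\qquad T'=\sum_J\kappa_ja'_j(x_j-\rho_jy_j).$$
Outside a set of mass $0.02$, both $|a|^2$ and $|a'|^2$ are at most $200m$. Since $a$ is drawn from $x$ alone, the first inequality in (3.8) and Lemma 3.1 give
$$\int e^{|T|}\,\mathbf 1_{|a|^2\leqslant200m}\leqslant Ce^{C_2m^2+102m}.$$
The same holds for $T'$. By Markov's inequality, $|T|+|T'|\leqslant Cm^2$ outside a further set of mass $0.02$. Restricting the resulting measure to $\{|u|\leqslant Cm^2\}$ finishes the proof. ∎

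## 4. Proof of the main theorem in the Gaussian case

Define the increasing function
$$\Phi(t)=\frac{2q}p\big((t/q)^{p/2}-1\big),\qquad t\geqslant0.$$
The random variable $\mathcal T_n=\Phi\big(\beta\mathscr W_p^2(\widehat\mu_n,\mathbb Q)\big)$ is an affine function of $\mathscr W_p^p$, with slope at most $N^C$. It is therefore the optimal transport cost for $\Phi(\beta\Vert x-y\Vert^2)$.

**Proposition 4.1.** *Under (3.5), with $\mathfrak s=-\gamma-\log\theta-\int\log f\,d\mathbb Q$, we have*
$$\mathbb E\mathcal T_n=2\int(\varphi+\chi)\,d\mathbb Q+\mathfrak s+o(1).$$

### 4.1. Preliminaries

**Weights.** The average $S_n=n^{-1}\sum w(Y_i)$ satisfies $\Vert S_n-1\Vert_r\leqslant C_rn^{-1/2}$ for every $r$. So the event $\{S_n<1/2\}$ has superpolynomially small probability. Using $\widehat w_1\leqslant1$ on this event, we obtain
$$\Vert n\widehat w_1-w(Y_1)\Vert_r\leqslant C_rn^{-1/2}.\tag{4.1}$$

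**Completing a partial plan.** Put $\mathfrak m(\nu)=(\int\Vert x\Vert^{4p}d\nu)^{1/4}$. By (4.1) and Jensen's inequality, $\mathfrak m(\widehat\mu_n)$ is bounded in every $L^r$. Suppose that $\Pi$ has mass $1-\delta$ and marginals at most $\nu_1,\nu_2$. Coupling the remainders arbitrarily and using Hölder's inequality gives
$$\mathscr W_p^p(\nu_1,\nu_2)\leqslant\int\Vert x-y\Vert^pd\Pi+2^p\delta^{3/4}\big(\mathfrak m(\nu_1)+\mathfrak m(\nu_2)\big).\tag{4.2}$$

**Expanding the cost.** Let $\Pi$ be a sequence of sub-probability measures whose marginals have densities bounded in $L^2(\mu)$. Let $v$ satisfy $\Vert v\Vert_{L^r(\Pi)}\leqslant C_rN^{1/4}$ for all $r$, and suppose that $z=\varphi(x)+\varphi(y)+v\geqslant-q$. Then
$$\int\Phi(q+z)\,d\Pi=\int\big[(\varphi+\chi)(x)+(\varphi+\chi)(y)+v-\ell\big]\,d\Pi+o(1).\tag{4.3}$$
Indeed, Taylor's formula gives
$$\Big|\Phi(q+z)-z-\frac{p-2}{4q}z^2\Big|\leqslant Cq\big(|z/q|^3+|z/q|^{3+p}\big),$$
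and the right side has integral $O(N^{-1/2})$. Next, $z-\varphi^\circ(x)-\varphi^\circ(y)$ is $O(N^{1/4})$ in $L^2(\Pi)$, so the quadratic term is $U+o(1)$ in $L^1(\Pi)$. Finally, $U=\chi(x)+\chi(y)-\ell^*$, and $\int|\ell-\ell^*|\,d\Pi\to0$ because $\chi$ and $G$ are tame.

### 4.2. Proof of the lower bound

Given the sample, let $(X,Y)$ follow an optimal coupling of $\mathbb Q$ and $\widehat\mu_n$, chosen measurably. Then $X$ has law $\mathbb Q$ and is independent of the sample. By (4.1), the density of $Y$ with respect to $\mu$ is $g+O(n^{-1/2})$ in $L^2(\mu)$.

The union bound and (3.6) show that $u(X,Y)\leqslant-t$ has probability at most
$$n\iint g(x)f(y)\mathbf 1_{u\leqslant-t}\,d\mu\,d\mu\leqslant n\iint\big(g(x)^2+f(y)^2\big)\mathbf 1_{u\leqslant-t}\,d\mu\,d\mu\leqslant Ce^{-t}.$$
We may therefore apply (4.3) to $v=\min(u,N^{1/4})$. Since $\Phi$ is increasing,
$$\mathbb E\mathcal T_n\geqslant2\int(\varphi+\chi)\,d\mathbb Q+\mathbb E[(v-\ell)(X,Y)]+o(1).$$

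The negative part of $(v-\ell)(X,Y)$ is bounded in $L^2$. For large $n$, we also have $(v-\ell)(X,Y)\geqslant\min(s_{\min},L)$, where $s_{\min}=\min_is(X,Y_i)$. Given $X=x$, the event $\{s_{\min}>t\}$ has probability
$$\big(1-\Lambda_x(t)/n\big)^n\longrightarrow\exp\big(-\theta f(x)e^t\big),$$
by Lemma 3.4(iii). Thus $s_{\min}$ converges in law to $\log\big(\mathcal E/(\theta f(X))\big)$, where $\mathcal E$ is an independent standard exponential variable. This limit has mean $\mathfrak s$. Fatou's lemma gives $\liminf\mathbb E[(v-\ell)(X,Y)]\geqslant\mathfrak s$, as required.

### 4.3. Proof of the upper bound

Let $X\sim\mathbb Q$ be independent of the sample. We describe a randomized rule that assigns at most one $Y_i$ to $X$. We first compute its cost on average over the sample. We then show that, for the realized sample, each $Y_i$ receives nearly the mass $\widehat w_i$.

Fix a large integer $r_0$. Put $n'=\lfloor(1-2/r_0)n\rfloor$ and $\theta'=(1-2/r_0)\theta$.

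#### 4.3.1. The first round

Among the first $n'$ samples, consider the one with strictly smallest score, if it exists. Its joint law with $X$ is the sub-probability $n'D\,\mu\otimes\mu$, where
$$D(x,y)=g(x)f(y)\big(1-\Lambda_x(s(x,y))/n\big)^{n'-1}.$$

For fixed $K$, consider the symmetric measure $\Sigma=n'\mathbf 1_{|s|\leqslant K}\,\mu\otimes\mu$. By Lemma 3.4(i), its marginal density converges in $L^1(\mu)$. By monotonicity, the convergence in Lemma 3.4(iii) is uniform in $|t|\leqslant K$. Together with Lemma 3.4(ii), this shows that both $D(x,y)$ and $D(y,x)$ differ from
$$\widetilde D(x,s)=g(x)f(x)\exp\big(-\theta'f(x)e^s\big)$$
by a quantity that tends to zero in $\Sigma$-measure.

The measure $\Pi_0'=\min\big(D(x,y),D(y,x),K\big)\,\Sigma$ is symmetric. By bounded convergence and Lemma 3.4(i), for $i=0,1$,
$$\int s^i\,d\Pi'_0\longrightarrow\int\!\!\int_{-K}^Kt^i\min\big(\widetilde D(x,t),K\big)\,\theta'e^t\,dt\,\mu(dx).$$
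As $K\to\infty$, these two limits tend to $1$ and to $\mathfrak s+\log(\theta/\theta')$. We fix $K$ large enough and multiply $\Pi'_0$ by a constant at most $1$. For large $n$, this gives a symmetric measure $\Pi_0\leqslant n'D\,\mu\otimes\mu$ with
$$\Pi_0(\mathsf H^2)=1-2^{-r_0},\qquad\int s\,d\Pi_0\leqslant\mathfrak s+C/r_0.\tag{4.4}$$
The first round accepts the minimizer with the probability that makes the law of the accepted pair equal to $\Pi_0$.

#### 4.3.2. The following rounds

The next rounds are numbered $r=r_0,\dots,r_1$, where $r_1=\lceil(\log N)^2\rceil$. Round $r$ uses $n_r=\lfloor n/r^2\rfloor$ fresh samples, which is possible since $\sum n_r\leqslant2n/r_0$. Let $\nu_r\leqslant\mathbb Q$ be the law of $X$ restricted to the event that nothing was accepted before round $r$. We arrange inductively that $\nu_r$ has mass $2^{-r}$.

Let $A_r=\{g\leqslant e^r,\ w\leqslant e^r\}$. By (B), $\mathbb Q(A_r^c)\leqslant Ce^{-r}$. So if $r_0$ is large, then $\nu_r(A_r)\geqslant0.9\cdot2^{-r}\geqslant e^{-r}$. The probability $\nu=\nu_r(\cdot\mid A_r)$ is therefore at most $e^{2r}\mu$ and at most $e^{2r}\mathbb P$.

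Apply Lemma 3.5 to $\nu$ with $m=2r$, and rescale the result to have mass $2^{-r-1}$. We obtain a symmetric measure $\Pi_r$ carried by $\{|u|\leqslant Cr^2\}$. Its marginals are at most $\frac23\nu_r$, because $0.5/0.81\leqslant2/3$. Hence $\Pi_r=\psi_r\cdot(\nu_r\otimes\mathbb P)$, where $\psi_r$ vanishes off $\{|u|\leqslant Cr^2\}$ and
$$\psi_r\leqslant\sigma e^{I-4r}\leqslant Cne^{-4r},\qquad\alpha_r(x):=\int\psi_r(x,y)\,\mathbb P(dy)\leqslant\frac23.$$

In round $r$, we go through the fresh samples in order and stop at the first acceptance. The $i$th one, say $Y$, is accepted with probability
$$\frac{\psi_r(X,Y)}{n_r-(i-1)\alpha_r(X)}\leqslant Cr^2e^{-4r}\leqslant1.$$
By induction on $i$, step $i$ is reached with conditional probability $1-(i-1)\alpha_r(X)/n_r$ given $X$. Each step thus contributes exactly $\Pi_r/n_r$. So the round realizes $\Pi_r$, and $\nu_{r+1}$ has mass $2^{-r-1}$.

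Altogether, the accepted pair has law $\Pi=\Pi_0+\sum_r\Pi_r$. Its first marginal is $\mathbb Q-\nu_{r_1+1}$, and by symmetry so is its second marginal. The missing mass $2^{-r_1-1}$ is smaller than every power of $1/N$. By the Cauchy–Schwarz inequality,
$$\int|s|\,d\Pi_r\leqslant\int(|u|+|\ell^*|)\,d\Pi_r\leqslant Cr^22^{-r}+C2^{-r/2}.$$
For large $n$ we have $|u|\leqslant N^{1/4}$ $\Pi$-a.e. So (4.3) with $v=u$, together with (4.4), gives
$$\int\Phi(\beta\Vert x-y\Vert^2)\,d\Pi\leqslant2\int(\varphi+\chi)\,d\mathbb Q+\mathfrak s+C/r_0+o(1).\tag{4.5}$$

#### 4.3.3. The masses received by the samples

Apply a uniform random permutation to the sample before running the rule. This does not change $\Pi$. Let $p_i$ be the conditional probability, given the sample, that $Y_i$ is accepted. By exchangeability, and since the second marginal of $\Pi$ is $\mathbb Q-\nu_{r_1+1}$,
$$\mathbb E\sum_i\Big|\mathbb E[p_i\mid Y_i]-\frac{w(Y_i)}n\Big|=2^{-r_1-1}.\tag{4.6}$$

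Say that $x$ and $y$ are *neighbors*, written $x\sim y$, if $u(x,y)\leqslant N^{1/4}$. For large $n$, the rule only accepts neighbors of $X$. Its outcome is also unaffected when a non-neighbor is replaced by another non-neighbor. For the first round, this holds because non-neighbors have score larger than $K$.

Consequently, replacing $Y_2$ by an independent copy $Y_2'$ changes $p_1$ by at most
$$\mathbb Q\{x:x\sim Y_1,\ x\sim Y_2\}+\mathbb Q\{x:x\sim Y_1,\ x\sim Y_2'\}.$$
Let $\mathcal C=\{x\sim y\sim x'\sim y'\sim x\}$ be the set of four-cycles. The Efron–Stein inequality gives
$$\mathbb E\operatorname{Var}(p_1\mid Y_1)\leqslant2n\int_{\mathcal C}g(x)g(x')f(y)f(y')\,d\mu^{\otimes4}.\tag{4.7}$$

**Lemma 4.2.** *For large $n$, we have $\mu^{\otimes4}(\mathcal C)\leqslant n^{-3}e^{-cN}$.*

*Proof.* Let $m_\rho$ be the density of a standard Gaussian pair with correlation $\rho$, relative to an independent pair. Let $H(\rho)$ be the expectation, over four independent standard Gaussians, of the product of $m_\rho^{3/4}$ along the four edges of the cycle. On each edge, use $\mathbf 1_{x\sim y}\leqslant e^{\frac34(N^{1/4}-u)}$. Then (3.2) gives
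$$\mu^{\otimes4}(\mathcal C)\leqslant e^{3N^{1/4}-3I}\prod_jH(\rho_j).$$

Deleting one edge of the cycle leaves a path, along which the product of the $m_\rho$ is a probability density. The integrand of $H$ is the geometric mean of the four densities obtained in this way. Hölder's inequality gives $H(\rho)\leqslant1$.

For $0<\rho<1$ the four densities are distinct, since the ends of the deleted edge have correlation $\rho^3\neq\rho$. So the inequality is strict. By continuity and (3.1), $H(\rho_j)\leqslant e^{-c}$ on $J$. We conclude using $n^3e^{-3I}\leqslant CN^{3/2}$. ∎

By Hölder's inequality and (B), the integral in (4.7) is at most $C_\eta\,\mu^{\otimes4}(\mathcal C)^{1-\eta}$ for every $\eta>0$. Since $\log n\asymp N$, a small $\eta$ gives the bound $Cn^{-3}e^{-cN}$. Therefore
$$\mathbb E\sum_i\big|p_i-\mathbb E[p_i\mid Y_i]\big|\leqslant n\sqrt{\mathbb E\operatorname{Var}(p_1\mid Y_1)}\leqslant Ce^{-cN}.$$
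With (4.1) and (4.6), this shows that the expectation of $\delta=\sum_i|p_i-\widehat w_i|$ is smaller than every power of $1/N$.

Given the sample, the rule defines a partial transport plan from $\mathbb Q$. Scale down the part sent to $Y_i$ so that it has mass $\min(p_i,\widehat w_i)$. The missing mass is then at most $\delta$. Hence (4.2) yields
$$\mathbb E\mathcal T_n\leqslant\int\Phi(\beta\Vert x-y\Vert^2)\,d\Pi+o(1).$$
Combining this with (4.5) and letting $r_0\to\infty$ proves Proposition 4.1. ∎

### 4.4. Conclusion

Resampling $Y_1$ changes $\widehat\mu_n$ into a measure that shares with it a mass at least $1-\widehat w_1-\widehat w_1'$. By (4.1) and (4.2), this changes $\mathscr W_p^p$ by $O(n^{-3/4})$ in $L^8$. Burkholder's inequality for the Doob martingale then gives
$$\Vert\mathscr W_p^p-\mathbb E\mathscr W_p^p\Vert_8\leqslant Cn^{-1/4}.$$
A deviation larger than $n^{-1/16}$ thus has probability $O(n^{-3/2})$. By the Borel–Cantelli lemma, $\mathcal T_n-\mathbb E\mathcal T_n\to0$ almost surely.

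Now take $\beta=\beta_n$ and the sample size $\lfloor\tau n\rfloor$. The ratio in (3.5) is equivalent to $\tau\sqrt{\log n/(2\pi\sigma^2)}\asymp1$. So every subsequence has a further subsequence to which Proposition 4.1 applies. Using (3.7), we get
$$\mathbb E\mathcal T_{\lfloor\tau n\rfloor}=\int(2\varphi-\log f)\,d\mathbb Q-\log\tau+k_n+o(1),$$
where
$$k_n=2\int\chi\,d\mu-\gamma+\frac12\log\frac{2\pi\sigma^2}{\log n}.\tag{4.8}$$
The sequence $(k_n)$ is bounded and depends only on $\mu$ and $p$.

By (3.7), this expectation is $o(\sqrt N)$. For $t=o(\sqrt N)$ we have $\Phi^{-1}(t)=q+t+O(t^2/q)=q+t+o(1)$. Since $q+2\varphi=\sum\rho_jx_j^2/(1+\rho_j)$, both versions of Theorem 1.1 follow.

For Corollary 1.2, the two values of $\beta_n\mathscr W_p^2$ are both equivalent to $q_n$, and they differ by $\int\log(g/f)\,d\mathbb Q+\log\tau+o(1)$. ∎

## 5. Proof of the main theorem in the Girsanov case

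The Wiener covariance has eigenvalues $((j-\frac12)\pi)^{-2}$, each with multiplicity $d$, so (A) holds. In this section $j$ indexes the distinct eigenvalues. The corresponding coordinates form the vector
$$x_j=\int_0^1\phi_j(t)\,dx(t)\in\mathbb R^d,\qquad\phi_j(t)=\sqrt2\cos\big((j-\tfrac12)\pi t\big).$$
Assumption (B) holds because exponential martingales with bounded integrands have moments of all orders.

### 5.1. The contribution of the drifts

The coordinates of $X$ are $\xi_j+\eta_j$, where $\xi_j=\int\phi_j\,dW$ and $\eta_j=\int\phi_j(t)h(t,X_t)\,dt$. Thus
$$2\int\varphi\,d\mathbb Q=\sum_j\frac{2\rho_j}{1+\rho_j}\Big(\frac12\mathbb E|\eta_j|^2+\mathbb E[\xi_j\cdot\eta_j]\Big).\tag{5.1}$$
Parseval's identity gives $\sum\mathbb E|\eta_j|^2=\mathbb E\int_0^1|h(t,X_t)|^2dt$.

For $t>0$, the variable $X_t$ has a density, so $h(t,\cdot)$ is almost surely differentiable at $X_t$. Let $\mathsf J_{t,s}$ solve $\partial_t\mathsf J_{t,s}=\nabla h(t,X_t)\mathsf J_{t,s}$ with $\mathsf J_{s,s}=\mathrm{Id}$. Shift $W$ by $\varepsilon e\int_0^\cdot\phi_j$, with $e\in\mathbb R^d$. By Gronwall's lemma, the difference quotients of $X_t$ are bounded and converge to $\int_0^t\mathsf J_{t,s}e\,\phi_j(s)\,ds$ as $\varepsilon\to0$. Differentiating the Cameron–Martin formula therefore gives
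$$\mathbb E[\xi_j\cdot\eta_j]=\int_0^1\phi_j(t)\int_0^1\mathsf K(t,s)\phi_j(s)\,ds\,dt,\qquad\mathsf K(t,s)=\mathbf 1_{s<t}\,\mathbb E\operatorname{tr}\big(\nabla h(t,X_t)\mathsf J_{t,s}\big).$$

The function $\mathsf K(t,\cdot)$ has bounded variation, uniformly in $t$. At $s=t$, it jumps from $\mathbb E\operatorname{div}h(t,X_t)$ to $0$. By the Dirichlet–Jordan theorem, its cosine series converges boundedly at this point to the midpoint of the jump. Hence
$$\sum_j\mathbb E[\xi_j\cdot\eta_j]=\frac12\,\mathbb E\int_0^1\operatorname{div}h(t,X_t)\,dt.$$

The weights in (5.1) decrease to zero in $j$, and each tends to $1$ as $\beta\to\infty$. By Abel summation, (5.1) converges to $\frac12\mathbb E\int(|h|^2+\operatorname{div}h)\,dt$. The Girsanov theorem gives $\int\log f\,d\mathbb Q=\mathbb E\int(h\cdot h_0-\frac12|h_0|^2)\,dt$. So Theorem 1.1 becomes
$$\beta_n\mathscr W_p^2(\widehat\mu_n,\mathbb Q)=q_n+k_n+\mathcal A+o(1).\tag{5.2}$$

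### 5.2. The Brownian sums

Put $\omega_j=(j-\frac12)\pi/\sqrt{2\beta}$ and $M=d\sqrt{2\beta}/\pi$. Then $\rho_j=\rho(\omega_j)$, where $\rho(\omega)=(\sqrt{\omega^4+4}-\omega^2)/2$ has inverse $\omega(\rho)=\sqrt{(1-\rho^2)/\rho}$. Integration by parts gives
$$\int_0^\infty-\tfrac12\log(1-\rho^2)\,d\omega=\int_0^1\sqrt{\frac\rho{1-\rho^2}}\,d\rho=\frac{(2\pi)^{3/2}}{\Gamma(1/4)^2}=:B,$$
$$\int_0^\infty\frac\rho{1+\rho}\,d\omega=\int_0^1\frac{\omega(\rho)}{(1+\rho)^2}\,d\rho=B.$$
The last equality holds because the two integrands on $(0,1)$ differ by the derivative of $2\sqrt{\rho(1-\rho)/(1+\rho)}$. Note that $MB=\sqrt{c_d\beta}$.

If $F$ is smooth on $[0,\infty)$ and $F,F''$ are integrable, the midpoint rule gives $d\sum_jF(\omega_j)=M\int F+O(1/M)$. This applies to $\rho/(1+\rho)$. It also applies to the second term in
$$-\tfrac12\log(1-\rho^2)=\tfrac12\log(1+\omega^{-2})+\tfrac12\log\frac{\omega^2+\rho}{\omega^2+1}.$$
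The first term has integral $\pi/2$, and its sum is explicit, since $\prod_j(1+\omega_j^{-2})=\cosh\sqrt{2\beta}$. We obtain
$$q=\sqrt{c_d\beta}+o(1),\qquad I=\sqrt{c_d\beta}-\frac d2\log2+o(1).\tag{5.3}$$

### 5.3. Conclusion

Equations (5.2) and (5.3) give
$$\frac{c_d}{\mathscr W_p^2}=\frac{(q_n+o(1))^2}{q_n+k_n+\mathcal A+o(1)}=I+\frac d2\log2-k_n-\mathcal A+o(1),$$
with $I=\log n-\frac12\log\log n$.

Up to $O(1)$ indices, $J$ corresponds to $1<\omega_j\leqslant2$. So $\sigma^2/M$ is a Riemann sum, and $\sigma^2/\log n$ has a positive limit that does not depend on $d$. Appendix B shows that $\int\chi\,d\mu$ has a limit depending only on $p$. By (4.8), the same is true of $k_n$. This proves Theorem 1.3. ∎

## Appendix A. Proof of the local limit theorem

We follow the Fourier method of [19] and [2, Chapter 10]. Let $\mathcal R$ be the event that, for all $t\geqslant0$, the count $\#\{j\in J:b_j\leqslant t\}$ is within $N^{3/4}$ of its mean. Hoeffding's inequality, applied at $N$ quantiles of the mean distribution, gives $\mathbb M(\mathcal R^c)\leqslant Ce^{-c\sqrt N}$.

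The function $b^2/\cosh^2b$ has bounded variation, so on $\mathcal R$ we have $\sum b_j^2/\cosh^2b_j=\sigma^2+O(N^{3/4})$. Also, for fixed $K\geqslant1$ and large $N$, at least $c_KN$ of the $b_j$ lie in $(\frac1{2K},\frac1K]$.

Fix $(b_j)\in\mathcal R$ and $\alpha\in[\frac12,2]$. Under $P_\alpha$, let the signs be independent with means $\tanh(\alpha b_j)$. Put
$$S=\sum_Jb_j\epsilon_j,\qquad\psi(\alpha)=\sum_J\log\cosh(\alpha b_j).$$
Then $S$ has mean $\psi'(\alpha)$ and variance $\psi''(\alpha)\asymp N$. The centered third absolute moments add up to at most $\sum2b_j^3/\cosh^2(b_j/2)\leqslant CN$, so Lyapunov's central limit theorem applies. Furthermore, for $|\eta|\leqslant K$,
$$|E_\alpha e^{i\eta S}|^2=\prod_J\Big(1-\frac{\sin^2(\eta b_j)}{\cosh^2(\alpha b_j)}\Big)\leqslant e^{-c_KN\eta^2}.\tag{A.1}$$

Take any sequence of choices of $(b_j)$, $\alpha$ and $z\in\mathbb R$, with $N\to\infty$, along which $e^{-z^2/(2\psi''(\alpha))}$ converges to some $\lambda$. Let $\nu_N$ be $\sqrt{2\pi\psi''(\alpha)}$ times the law of $S-\psi'(\alpha)-z$. Let $F$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence, justified by (A.1), give $\int F\,d\nu_N\to\lambda\int F$.

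Apply this to $F_0(t)e^{i\eta t}$, where $F_0$ is a strictly positive function of this type. By Lévy's continuity theorem, $\nu_N$ converges vaguely to $\lambda$ times Lebesgue measure. The sequence was arbitrary, so
$$\sqrt{2\pi\psi''(\alpha)}\;P_\alpha\big(S-\psi'(\alpha)-z\in A\big)=|A|\,e^{-z^2/(2\psi''(\alpha))}+o(1),\tag{A.2}$$
uniformly in $(b_j)\in\mathcal R$, $\alpha$, $z$ and intervals $A\subset[-K,K]$. Taking $\alpha=1$ and $z=\bar u$ proves Lemma 3.2(i).

For (ii), choose $\alpha$ with $\psi'(\alpha)=\psi'(1)+\bar u-t$. This is possible if $|t-\bar u|\leqslant cN$, and then $|\alpha-1|\leqslant C|t-\bar u|/N$. The event $\{t\leqslant u\leqslant t+1\}$ equals $\{-1\leqslant S-\psi'(\alpha)\leqslant0\}$. By (A.2), it has $P_\alpha$-probability at least $c/\sigma$. On this event,
$$\frac{dP_1}{dP_\alpha}=e^{(1-\alpha)S-\psi(1)+\psi(\alpha)}\geqslant e^{-1-CN(\alpha-1)^2}.$$
This proves (ii). ∎

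## Appendix B. Convergence of the constant term

We work in the Brownian case, with the notation of Section 5.2. Put $\widetilde\chi=\chi+G$ and $\Psi=U+V+G(x)+G(y)\geqslant0$. The integral $\int G\,d\mu$ is a ratio of Riemann sums, and its limit depends only on $p$. It remains to treat $\widetilde\chi$. By Lemma 3.3 and concavity,
$$2\int\widetilde\chi\,d\mu=\max_{\psi_1,\psi_2\in L^1(\mu)}\mathbb E_{\mathbb M}\Big[\psi_1(x)+\psi_2(y)+1-e^{\psi_1(x)+\psi_2(y)-\Psi}\Big],\tag{B.1}$$
with the maximum attained at $\psi_1=\psi_2=\widetilde\chi$.

**The limiting problem.** Let $\mathbb M_\omega$ be the law of a standard Gaussian pair with correlation $\rho(\omega)$. Consider continuous functions $F(\omega,x,y)$ on $(0,\infty)\times\mathbb R^2$ that are compactly supported in $\omega$, of polynomial growth, and centered under each $\mathbb M_\omega$. Write $F_1=\mathbb E[F\mid x]$ and $F_2=\mathbb E[F\mid y]$, and set
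$$S_\beta(F)=M^{-1/2}\sum_j\sum_{i=1}^dF(\omega_j,x_j^i,y_j^i).$$
By the central limit theorem, $S_\beta$ converges in finite-dimensional law to the centered Gaussian process $S$ whose covariance is the inner product of $L^2(d\omega\,d\mathbb M_\omega)$. Lyapunov's theorem given $x$, with the law of large numbers for the conditional variances, shows that
$$\mathbb E_{\mathbb M}\big[e^{iS_\beta(F)}\mid x\big]-e^{iS_\beta(F_1)-\Vert F-F_1\Vert^2/2}\longrightarrow0\quad\text{in probability}.\tag{B.2}$$
The same holds with $y$ and $F_2$.

After division by $\sqrt M$, the variables $\bar u^\circ$, $\varphi^\circ(x)$ and $\varphi^\circ(y)$ can be approximated in $L^2$ by variables $S_\beta(F)$, uniformly for large $\beta$. Indeed, their $j$th terms have variance at most $d\rho_j^2$. Hence $(S_\beta,\Psi)$ converges in law to $(S,\Psi_\infty)$, where $\Psi_\infty\geqslant0$ is a function of $S$.

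For $i=1,2$, let $\mathcal F_i$ be the $\sigma$-field generated by the variables $S(F_i)$. Define
$$\mathcal K=\sup_{\psi_i\in L^1(\mathcal F_i)}\mathbb E\big[\psi_1+\psi_2+1-e^{\psi_1+\psi_2-\Psi_\infty}\big].$$
This number depends only on $p$. We show that (B.1) converges to $\mathcal K$.

**Lower limit.** Truncating the $\psi_i$ to $[-2t,t]$ increases the exponential term by at most $e^{-t}$. The supremum may therefore be restricted to bounded functions, and then to bounded continuous functions of finitely many $S(F_i)$. Such functions can be inserted in (B.1), with $S_\beta$ in place of $S$. So the lower limit is at least $\mathcal K$.

**Upper limit.** Take a subsequence that attains the upper limit and along which $(\widetilde\chi(x),\widetilde\chi(y),S_\beta,\Psi)$ converges in law to some $(\chi_1,\chi_2,S,\Psi_\infty)$. By (B.2), $\chi_i$ is conditionally independent of $S$ given $\mathcal F_i$. Thus $\psi_i=\mathbb E[\chi_i\mid S]$ is $\mathcal F_i$-measurable. Tameness, Fatou's lemma and Jensen's inequality then bound the upper limit by
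$$\mathbb E\big[\chi_1+\chi_2+1-e^{\chi_1+\chi_2-\Psi_\infty}\big]\leqslant\mathbb E\big[\psi_1+\psi_2+1-e^{\psi_1+\psi_2-\Psi_\infty}\big]\leqslant\mathcal K.\qquad∎$$
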